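\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\score{\mathcal{S}}
\def\d{\mathsf{d}}

\title{Conformal Prediction Without the Test Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction needs the likelihood ratio at the test point, and makes no use of its normalizing constant. We show that the constant can take the place of the test weight, with no loss of finite-sample validity. Sum the weights of the training scores that fall below a candidate score, with uniform Dirichlet coefficients: the expected shortfall of this sum from one is a valid p-value. The resulting band has a single threshold and reduces to ordinary split conformal prediction when there is no shift. Its worst-case coverage equals the nominal level, for every sample size and every level. The weights may be unbounded, may have infinite variance, may depend on variables that are hidden at test time, and may be replaced by noisy unbiased estimates or by underestimates. The test distribution need not be absolutely continuous with respect to the training distribution.
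\end{abstract}

\section{Introduction}

Let $(X_i,Y_i,W_i) \in \R^d \times \R \times [0,\infty)$, $i=1,\ldots,n$ be i.i.d.\ training points, each carrying a weight $W_i$, and let $(X_{n+1},Y_{n+1})$ be an independent test point from a different distribution. The two distributions are linked only by the assumption that
\begin{equation}
\label{eq:weights}
\E\big[ W_1\, g(X_1,Y_1) \big] \leq \E\big[ g(X_{n+1},Y_{n+1}) \big]
\quad \text{for all measurable $g \geq 0$}.
\end{equation}
We call the weights {\it exact} if equality holds, as it does when $W_i$ is the likelihood ratio of test to training covariates under covariate shift. For a given $\alpha \in (0,1)$, we want a band $\widehat{C}_n$, computed from the training points, with
\begin{equation}
\label{eq:goal}
\P\Big\{ Y_{n+1} \in \widehat{C}_n(X_{n+1}) \Big\} \geq 1-\alpha.
\end{equation}
The test point comes with no weight, and no bound on the weights is known.

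The weighted conformal method of \citet{tibshirani2019} achieves \eqref{eq:goal} when the weights are exact and the test weight is also available. That requirement is a real one. Their paper closes with an example in which one hospital predicts for the patients of another, and the likelihood ratio depends on a sensitive covariate that the second hospital withholds, so the test weight cannot be evaluated. On the other hand, they remark that the normalizing constant of the likelihood ratio cancels from their construction. We ask whether this unused piece of information can replace the missing one: is there a conformal p-value that uses the scale of the training weights instead of the weight of the test point?

The rest of this section reviews weighted conformal prediction, and shows that one of these two pieces of information is necessary. Section \ref{sec:method} presents the new p-value, together with an example showing that its guarantee is sharp. Section \ref{sec:theory} contains the general theorem and its proof. Section \ref{sec:discuss} describes further applications and some limitations.

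\subsection{Weighted split conformal}

We work in the split setting \citep{papadopoulos2002,vovk2005}. A score function $\score$ is fixed in advance, for instance $\score(x,y)=|y-\mu_0(x)|$ with $\mu_0$ fitted on separate data, and $V_i=\score(X_i,Y_i)$. Weighted conformal prediction keeps a candidate response with score $v$ when
\begin{equation}
\label{eq:wcp}
\frac{\sum_{i=1}^n W_i \one\{V_i \geq v\} + W_{n+1}}{\sum_{i=1}^n W_i + W_{n+1}} > \alpha.
\end{equation}
An unknown $W_{n+1}$ can be replaced by an upper bound, if there is one. But once this bound exceeds $\frac{\alpha}{1-\alpha}\sum_{i=1}^n W_i$, every candidate is kept. For the same reason, if the likelihood ratio is unbounded, then the band is infinite on a set of positive test probability even when $W_{n+1}$ is observed.

\subsection{The role of the normalizing constant}

The rule \eqref{eq:wcp} remains valid when all weights are multiplied by an unknown constant. No useful method can have this property without the test weight. The argument is of the kind introduced by \citet{bahadur1956}.

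\begin{lemma}
\label{lem:scale}
Suppose that $\widehat{C}_n$ satisfies \eqref{eq:goal} whenever the weights $\lambda W_i$ are exact for some constant $\lambda>0$. Then for every training distribution with $\E W_1<\infty$, and every $(x,y)$, we have $\P\{y \in \widehat{C}_n(x)\} \geq 1-\alpha$. In particular, $\widehat{C}_n(x)$ has infinite expected length at every $x$.
\end{lemma}

\begin{proof}
Let $P$ be the training distribution and $P_\epsilon=(1-\epsilon)P+\epsilon\,\delta_{(x,y,\epsilon^{-2})}$. Draw the test point from $P_\epsilon$ reweighted in proportion to its third coordinate. By hypothesis, \eqref{eq:goal} holds for training data from $P_\epsilon$. As $\epsilon \to 0$, the law of the training data tends to $P^n$ and the test distribution tends to $\delta_{(x,y)}$, both in total variation. This proves the first claim, and the second follows by integrating over $y$.
\end{proof}

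\section{Normalized weights}
\label{sec:method}

The scale of the weights is informative because the test distribution has total mass one. If the training scores below a threshold account for mass $1-\alpha$, then only $\alpha$ is left for everything else, including any regions that the training sample has missed. This suggests taking the smallest $v$ with
\begin{equation}
\label{eq:naive}
1-\frac{1}{n+1}\sum_{i=1}^n W_i \one\{V_i \leq v\} \leq \alpha.
\end{equation}
This rule is not valid: we will see that a nominal 90\% band can cover about 60\% of the time. It can be repaired by making the coefficients $1/(n+1)$ random and taking a positive part.

\subsection{Dirichlet conformal prediction}

Let $(D_1,\ldots,D_{n+1})$ be uniformly distributed on the probability simplex, and write $s_+=\max\{s,0\}$. Define
\begin{equation}
\label{eq:pvalue}
p(v) = \E_D \bigg( 1-\sum_{i=1}^n D_i W_i \one\{V_i<v\} \bigg)_{\!+},
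\qquad
\widehat{C}_n(x) = \Big\{ y \in \R : p\big(\score(x,y)\big) > \alpha \Big\}.
\end{equation}
The expectation is over $D$ alone, so the band is not randomized, and it has no tuning parameters. Since $p$ is a nonincreasing, left-continuous step function, we have $\widehat{C}_n(x)=\{y:\score(x,y)\leq\widehat{q}\}$ for a threshold $\widehat{q} \in \{V_1,\ldots,V_n,\infty\}$ that does not depend on $x$. Our main result is the following.

\begin{corollary}
\label{cor:main}
Assume \eqref{eq:weights}. For any score function $\score$, any $n \geq 1$ and any $\alpha \in (0,1)$, the band \eqref{eq:pvalue} satisfies
$$
\P\Big\{ Y_{n+1} \in \widehat{C}_n(X_{n+1}) \Big\} \geq 1-\alpha.
$$
If the weights are exact and $V_1$ has no atoms, then for every $B \geq 1$ this probability is at most
\begin{equation}
\label{eq:upper}
1-\alpha+\Big(1+\frac{1}{3\alpha}\Big)\frac{B}{n+1}+\E(W_1-B)_+.
\end{equation}
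\end{corollary}

We derive this in Section \ref{sec:cor_proof} from Theorem \ref{thm:main}, which needs only a one-sided comparison of score distributions. By \eqref{eq:upper}, the excess coverage is $O(1/n)$ for bounded weights, although the method is never told the bound. It tends to zero for any exact weights, however heavy their tails.

\begin{remark}
If every $W_i \leq 1$, then the positive part in \eqref{eq:pvalue} has no effect, and we recover \eqref{eq:naive}. In particular, for $W_i \equiv 1$,
$$
p(v)=\frac{1+\#\{i \leq n : V_i \geq v\}}{n+1},
$$
which is the ordinary split conformal p-value.
\end{remark}

\begin{remark}
The test weight appears both in \eqref{eq:wcp} and in the earlier importance sampling p-values of \citet{harrison2012}, and several ways around it have been proposed. The closest in aim is that of \citet{feldman2024}, who replace a hidden test weight by a high quantile of its distribution. This uses a sample of the hidden variable from the test population, and spends part of $\alpha$. \citet{pournaderi2026} bounds the training-conditional error of the weighted quantile with the test weight dropped, and \citet{wang2026} handle unbounded ratios by clipping. One can also start from an importance-weighted confidence band for the score distribution \citep{chandak2021,waudby2024}, and pay for its width, which is of order at least $n^{-1/2}$ even when there is no shift. We do not know of earlier work giving a p-value that is valid under \eqref{eq:weights} alone and reduces to the conformal p-value.
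\end{remark}

\begin{remark}
\label{rem:gaffke}
The Dirichlet sum in \eqref{eq:pvalue} is due to \citet{gaffke2005}. He conjectured that $\P_D\{\sum_{i=1}^n D_iZ_i \leq 1\}$ is a p-value for the hypothesis that independent nonnegative variables $Z_i$ have means at most one. This was proved by \citet{vlassis2026}; see \citet{ming2026} and \citet{zhu2026} for later developments. Dirichlet coefficients also occur in Bayesian treatments of conformal prediction \citep{snell2025,lou2026}. Our proof borrows from Vlassis and Thomas the reduction to two-point variables, handled one at a time, and the use of exponential identities together with log-concavity. We claim no novelty for the substance of Lemmas \ref{lem:exp} and \ref{lem:low}. Their theorem, however, concerns one fixed distribution. Here the law of $W_i\one\{V_i<v\}$ changes with $v$, and the rejection probability must be bounded after integrating over the whole family. Lemmas \ref{lem:compare} and \ref{lem:twopoint}, and the coupling in Theorem \ref{thm:main}, serve this purpose.
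\end{remark}

\subsection{Computing the threshold}

From now on, let $N=n+1$, and let $E_1,E_2,\ldots$ be independent standard exponential variables. For a vector $x$ of any length, define
$$
G(x)=\E\bigg(\sum_i E_i(1-x_i)\bigg)_{\!+}.
$$
This function is symmetric, and nonincreasing in each coordinate. The vector $(E_1,\ldots,E_N)$ divided by its sum is uniform on the simplex and independent of the sum. Therefore
\begin{equation}
\label{eq:pG}
p(v)=\frac{1}{N}\,G\big(W_1\one\{V_1<v\},\ldots,W_n\one\{V_n<v\},0\big).
\end{equation}
If all $x_i \leq 1$, then $G(x)=\sum_i(1-x_i)$, and if all $x_i \geq 1$, then $G(x)=0$. For $a<1<b$, the memoryless property gives
$$
G(x,a,b)=\frac{1-a}{b-a}\,G(x,a)+\frac{b-1}{b-a}\,G(x,b),
$$
where commas denote concatenation. Applying this recursion to two lists, of the coordinates below one and above one, evaluates $p(v)$ with $O(n^2)$ convex combinations. Bisection then finds $\widehat{q}$ in $O(n^2\log n)$ operations, once for all test points.

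\subsection{Uniform example}

Fix $b>0$. Let the training scores be uniform on $(0,b)$, let the test score be uniform on $(0,1)$, and take $W_i=b\,\one\{V_i<1\}$. Identifying each data point with its score, we see that \eqref{eq:weights} holds, with equality if $b \geq 1$. The $k$th smallest training score $V_{(k)}$ has the law of $b(D_1+\cdots+D_k)$. Hence
$$
\alpha_k(b) := \P\{V_{n+1}>V_{(k)}\} = \E\Big(1-b\sum_{i=1}^k D_i\Big)_{\!+}.
$$
The right-hand side is the value of $p(v)$ when $v<1$ and exactly $k$ training scores lie below $v$.

\paragraph{The coverage bound is attained.}
The numbers $\alpha_k(b)$ are strictly decreasing in $k$. So at level $\alpha=\alpha_k(b)$, our band misses exactly when $V_{n+1}>V_{(k)}$, and its coverage equals $1-\alpha$. For each $1 \leq k \leq n$, the function $\alpha_k(b)$ decreases continuously from 1 to 0 as $b$ ranges over $(0,\infty)$. The lower bound in Corollary \ref{cor:main} is therefore attained for every $n$ and every $\alpha$. It is attained with exact weights whenever $\alpha \leq \alpha_1(1)=n/(n+1)$.

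\paragraph{The formula is forced for equal weights.}
Consider any other p-value that is valid under \eqref{eq:weights} and is a symmetric, nonincreasing function of the vector $(W_i\one\{V_i<v\})_{i \leq n}$. Let $\alpha'$ be its value when $k$ coordinates equal $b$ and the rest are zero. In the example, this p-value is at most $\alpha'$ whenever $V_{n+1}>V_{(k)}$, so $\alpha' \geq \alpha_k(b)$. Thus \eqref{eq:pvalue} takes the smallest possible value at every such vector.

\paragraph{The positive part is needed.}
Take $b=(1-\alpha)(n+1)$. The rule \eqref{eq:naive} then misses exactly when $V_{n+1}>V_{(1)}$. As $n\to\infty$, this probability tends to
$$
\E\big(1-(1-\alpha)E_1\big)_+=\alpha+(1-\alpha)e^{-1/(1-\alpha)},
$$
which is about $0.396$ for $\alpha=0.1$.

\section{A Dirichlet quantile theorem}
\label{sec:theory}

We first revisit the unweighted case, in a form that suggests the general proof. We then construct a potential function, prove two comparison inequalities for it, and use them to treat two-point weights. General weights are handled by a coupling.

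\subsection{Another look at the unweighted case}

Let $c=\alpha N$. Start from the zero vector in $\R^N$, and switch the coordinates from 0 to 1 one at a time. Just before the $k$th switch, $G/N$ is the conformal p-value of a test point of rank $k$. Each switch lowers $G$ by one, so each switch made while $G \leq c$ also lowers $\min\{G,c\}$ by one. This potential never increases and stays in $[0,c]$. It follows that at most $c$ of the $N$ ranks are rejected.

With random weights, a coordinate can jump above one, and then $G$ falls by less than the size of the jump. We compensate by averaging $\min\{G,c\}$ under tilted probabilities, chosen so that $G$ behaves as if each weight were replaced by its mean. The work lies in showing that the tilted potential still falls at a rate no smaller than the rejection probability under the {\it original} distribution.

\subsection{A tilted potential}

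To avoid dividing by zero, we smooth the positive part. Fix $\delta>0$, let $\varphi(s)=\delta\log(1+e^{s/\delta})$, and define
$$
H(x)=\E\,\varphi\bigg(\sum_iE_i(1-x_i)\bigg),
\qquad
K(x)=\E\,\varphi'\bigg(\sum_iE_i(1-x_i)\bigg).
$$
Both functions are symmetric and positive, $H$ is strictly decreasing in each coordinate, and $G \leq H \leq G+\delta$. The derivative $\varphi'$ is bounded and log-concave.

\begin{lemma}
\label{lem:exp}
For every vector $x$ and all numbers $u,v$,
\begin{equation}
\label{eq:diff}
H(x,u)-H(x,v)=(v-u)\,K(x,u,v).
\end{equation}
Moreover, for $b>1$, the ratio $K(x,1)/K(x,b)$ is nondecreasing in each coordinate of $x$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E\varphi(s+rE_1)-\varphi(s)=r\,\E\varphi'(s+rE_1)$. Hence $H(x,u,v)-H(x,v)=(1-u)K(x,u,v)$ and $H(x,u,v)-H(x,u)=(1-v)K(x,u,v)$. Subtracting proves \eqref{eq:diff}.

For the second claim, write $x=(y,z)$ with $z$ a number, and let $\kappa(s)=\E\varphi'(s+\sum_iE_i(1-y_i))$. This function is log-concave, because marginals of log-concave functions are log-concave \citep{prekopa1973}. It follows that
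$$
s \mapsto \E\,\kappa\big(s-(b-1)E_1\big)/\kappa(s)
$$
is nondecreasing. The ratio $K(y,z,b)/K(y,z,1)$ is the mean of this function under the law of $(1-z)E_1$ reweighted by $\kappa$. These reweighted laws are stochastically decreasing in $z$. Indeed, for two values of $z$ strictly on the same side of one they have a monotone likelihood ratio, and otherwise their supports are ordered. So $K(y,z,b)/K(y,z,1)$ is nonincreasing in $z$.
\end{proof}

For $0 \leq a<1<b$, the {\it coin} $(a,b)$ is the distribution on $\{a,b\}$ with mean one. We call $a$ its lower value. It gives $b$ the probability $q=(1-a)/(b-a)$. Given a vector $x$, define the tilted probability $\pi(x)\in(0,1)$ of this coin by
\begin{equation}
\label{eq:tilt}
H(x,1)=\big(1-\pi(x)\big)H(x,a)+\pi(x)H(x,b).
\end{equation}
By Lemma \ref{lem:exp},
\begin{equation}
\label{eq:pi}
\pi(x)=q\,\frac{K(x,a,1)}{K(x,a,b)},
\qquad
1-\pi(x)=(1-q)\,\frac{K(x,1,b)}{K(x,a,b)},
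\end{equation}
and $\pi(x)$ is nondecreasing in each coordinate of $x$.

\begin{definition}
\label{def:potential}
A {\it configuration} is a list $\xi=(\xi_1,\ldots,\xi_N)$ in which each entry is a nonnegative constant or a coin, and the lower values of the coins are nondecreasing from left to right. For a fixed $c>0$, its {\it potential} $U(\xi)$ is defined recursively. If $\xi$ has no coins, then $U(\xi)=\min\{H(\xi),c\}$. Otherwise, let $(a,b)$ be the leftmost coin, let $x$ be the vector of means of the other $N-1$ entries, and set
$$
U(\xi)=\big(1-\pi(x)\big)U(\xi^a)+\pi(x)U(\xi^b),
$$
where $\xi^a$ and $\xi^b$ have that coin replaced by the constants $a$ and $b$.
\end{definition}

By induction, $0 \leq U \leq c$, and $U$ is unchanged if two constant entries are exchanged.

\subsection{Comparison lemmas}

Fix a position $i$ and the entries $\xi_{-i}$ at all other positions. For an entry $z$ placed at position $i$, let $U(z)$ be the potential of the resulting configuration, and let $h(z)$ be the value of $H$ at its vector of means. For a constant $u$, let
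$$
f(u)=\P\big\{H(u,\xi_{-i}) \leq c\big\},
$$
where the coins in $\xi_{-i}$ are tossed independently with their original probabilities. Note that $f$ is nondecreasing.

When $\xi_{-i}$ contains a coin, we denote its leftmost coin by $(a,b)$ and the position of that coin by $j$. We write $U(z,z')$, $h(z,z')$ and $f(z,z')$ for the same quantities with $z$ at position $i$ and the constant $z'$ at position $j$. We write $\pi_z$ for the tilted probability of the coin at $j$ when $z$ is at position $i$. It is a nondecreasing function of the mean of $z$. If $z$ is a constant, or if $j<i$, then
\begin{equation}
\label{eq:split}
U(z)=(1-\pi_z)U(z,a)+\pi_zU(z,b),
\qquad
h(z)=(1-\pi_z)h(z,a)+\pi_zh(z,b).
\end{equation}

\begin{lemma}
\label{lem:low}
Let $0 \leq u \leq v$ be constants, with $u$ no larger than the lower value of any coin in $\xi_{-i}$. Then
$$
U(u)-U(v) \geq f(u)\,\big[h(u)-h(v)\big].
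$$
\end{lemma}

\begin{proof}
We use induction on the number of coins, for all positions at once. With no coins, either $h(u) \leq c$ and the two sides are equal, or $f(u)=0$ and the left-hand side is nonnegative. Otherwise, \eqref{eq:split} gives
\begin{align*}
U(u)-U(v)={}&(1-\pi_v)\big[U(u,a)-U(v,a)\big]+(\pi_v-\pi_u)\big[U(u,a)-U(u,b)\big]\\
&+\pi_v\big[U(u,b)-U(v,b)\big].
\end{align*}
The coefficients are nonnegative, and the same identity holds for $h$. The induction hypothesis applies to the first and third brackets at position $i$. It applies to the second at position $j$, because $a$ is no larger than any remaining lower value. The factors it supplies are $f(u,a)$, $f(u,a)$ and $f(u,b)$, in that order. Thus
$$
U(u)-U(v) \geq f(u,a)\big[h(u)-h(v)\big]+\big[f(u,b)-f(u,a)\big]\,\pi_v\big[h(u,b)-h(v,b)\big].
$$
Let $y$ be the vector of means at the positions other than $i$ and $j$. By \eqref{eq:pi}, Lemma \ref{lem:exp}, and $u \leq a$,
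$$
\pi_v\big[h(u,b)-h(v,b)\big]
=q\,\frac{K(y,v,a,1)}{K(y,v,a,b)}\,(v-u)K(y,v,u,b)
\geq q\,(v-u)K(y,v,u,1)
=q\big[h(u)-h(v)\big].
$$
Since $f(u,b) \geq f(u,a)$ and $f(u)=(1-q)f(u,a)+qf(u,b)$, the claim follows.
\end{proof}

We also need to raise constants that lie above some of the lower values, and to change the coins themselves. For this we settle for the smaller factor $f(0)$, which corresponds to the zero in the last coordinate of \eqref{eq:pG}. Define
$$
\Phi(z)=U(z)-f(0)\,h(z).
$$

\begin{lemma}
\label{lem:compare}
The function $\Phi$ has the following two properties.
\begin{enumerate}
\item[(i)] If $u,v$ are constants with $0 \leq u \leq \min\{v,1\}$, then $\Phi(u) \geq \Phi(v)$.
\item[(ii)] Let $C=(a_0,b_0)$ and $C'=(a_1,b_0)$ be coins, each of which gives a configuration when placed at position $i$, and let $q_0,q_1$ be the probabilities they give to $b_0$. If $0 \leq u \leq a_0 \leq a_1$, and $\epsilon\in[0,1]$ satisfies $(1-\epsilon)q_0 \leq q_1$, then
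$$
\epsilon\,\Phi(u)+(1-\epsilon)\,\Phi(C) \geq \Phi(C').
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with an identity, valid for entries $z$ satisfying \eqref{eq:split}. Let $\Phi^a(z)=U(z,a)-f(0,a)h(z,a)$, and define $\Phi^b$ likewise. These are the functions $\Phi$ obtained after replacing the coin at $j$ by a constant. From \eqref{eq:diff} and \eqref{eq:pi},
\begin{align*}
(1-\pi_z)\big[h(z,a)-h(b,a)\big]&=(1-q)\big[h(z)-h(b)\big],\\
\pi_z\big[h(z,b)-h(a,b)\big]&=q\big[h(z)-h(a)\big].
\end{align*}
For example, if $z$ has mean $m$ and $y$ is as in the last proof, then both sides of the second line equal $q(a-m)K(y,m,a,1)$. Combine these two lines with \eqref{eq:split}, with $U(a,b)=U(b,a)$, and with $f(0)=(1-q)f(0,a)+qf(0,b)$. This gives
$$
\Phi(z)=\Gamma+(1-\pi_z)\big[\Phi^a(z)-\Phi^a(b)\big]+\pi_z\big[\Phi^b(z)-\Phi^b(a)\big],
$$
where $\Gamma=U(a,b)-(1-q)f(0,a)h(b)-qf(0,b)h(a)$ does not depend on $z$. Consequently,
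\begin{equation}
\label{eq:exchange}
\begin{aligned}
\Phi(z)-\Phi(z')={}&(1-\pi_{z'})\big[\Phi^a(z)-\Phi^a(z')\big]+\pi_z\big[\Phi^b(z)-\Phi^b(z')\big]\\
&+(\pi_{z'}-\pi_z)\Big(\big[\Phi^a(z)-\Phi^a(b)\big]+\big[\Phi^b(a)-\Phi^b(z')\big]\Big).
\end{aligned}
\end{equation}

To prove (i), use induction on the number of coins in $\xi_{-i}$. If there are none, or if $u \leq a$, the claim follows from Lemma \ref{lem:low}, since $f(u) \geq f(0)$ and $h(u) \geq h(v)$. Otherwise, $a<u \leq v$ and $u \leq 1<b$. Apply \eqref{eq:exchange} with $z=u$ and $z'=v$. We have $\pi_u \leq \pi_v$, and all four brackets are nonnegative by the induction hypothesis.

To prove (ii), use induction on the number of coins to the left of $i$. If there are none, then the coin at $i$ is the first to be split. By Definition \ref{def:potential} and \eqref{eq:tilt},
$$
\Phi(C)=(1-\pi)\Phi(a_0)+\pi\Phi(b_0),
\qquad
\Phi(C')=(1-\pi')\Phi(a_1)+\pi'\Phi(b_0),
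$$
where $\pi,\pi'$ are the tilted probabilities of $C,C'$. With $x$ the vector of means of $\xi_{-i}$, Lemma \ref{lem:exp} gives
$$
(1-\epsilon)\pi=(1-\epsilon)\,q_0\,\frac{K(x,a_0,1)}{K(x,a_0,b_0)}
\leq q_1\,\frac{K(x,a_1,1)}{K(x,a_1,b_0)}=\pi'.
$$
Since $\Phi(u) \geq \Phi(a_0) \geq \Phi(a_1) \geq \Phi(b_0)$ by (i), the claim holds in this case.

Now suppose that $j<i$. Write $\Delta(u)=\epsilon\Phi(u)+(1-\epsilon)\Phi(C)-\Phi(C')$, and define $\Delta^a,\Delta^b$ from $\Phi^a,\Phi^b$ in the same way. Both $C$ and $C'$ have mean one, so $\pi_C=\pi_{C'} \geq \pi_u$. Apply \eqref{eq:exchange} to the pairs $(u,C')$ and $(C,C')$, and add the results with coefficients $\epsilon$ and $1-\epsilon$. We obtain
$$
\Delta(u)=(1-\pi_C)\Delta^a(u)+\pi_u\Delta^b(u)
+(\pi_C-\pi_u)\Big(\Delta^b(a)+\epsilon\big[\Phi^a(u)-\Phi^a(b)\big]\Big).
$$
We have $a \leq a_0$, because the lower values in a configuration are sorted. So $\Delta^a(u)$, $\Delta^b(u)$ and $\Delta^b(a)$ are nonnegative by the induction hypothesis. The last bracket is nonnegative by (i).
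\end{proof}

\subsection{Two-point quantile lemma}

We can now carry out the counting argument for two-point weights that grow over time.

\begin{lemma}
\label{lem:twopoint}
For $i=1,\ldots,N$, fix $q_i\in[0,1)$ and $b_i>1$. For $t=1,\ldots,T+1$, let $a_i^t\in[0,1]$ and $r_i^t\in\{0,b_i\}$ be nondecreasing in $t$. Assume that, for every $t$,
$$
(1-q_i)a_i^t+q_ib_i \leq 1 \;\text{ for all $i$},
\qquad
a_i^t \leq a_k^t \;\text{ whenever $i<k$ and $q_i,q_k>0$}.
$$
Let $Z_i^t$ equal $r_i^t$ with probability $q_i$ and $a_i^t$ otherwise, independently over $i$. Then for any $\alpha\in(0,1)$,
$$
\sum_{t=1}^T\sum_{i=1}^N\big(\E Z_i^{t+1}-\E Z_i^t\big)\;\P\big\{G(Z^t_{-i},0) \leq \alpha N\big\} \leq \alpha N.
$$
\end{lemma}

\begin{proof}
Use the potential with $c=\alpha N+\delta$. We represent the law of each coordinate by a randomly chosen entry, dropping indices for the moment. If $r=0$ or $q=0$, the entry is the constant 0 with probability $q$, and the constant $a$ otherwise. If $r=b$ and $q>0$, then $a<1$. In this case the entry is the coin $(a,b)$ with probability
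$$
s(a)=q\,\frac{b-a}{1-a}\in[q,1],
$$
and the constant $a$ otherwise. Choosing the entry, and tossing it if it is a coin, reproduces the law of the coordinate. Choose the $N$ entries independently, and let $\mathcal{U}\in[0,c]$ be the expected potential.

We pass from time $t$ to time $t+1$ by updating the coordinates in the order $i=N,\ldots,1$. This order keeps the lower values of the coins sorted at every stage. Within an update, we first raise $a$ and then $r$. Condition on the entries $\xi_{-i}$. We claim that the expectation of $\Phi$ over the entry at $i$ does not increase. There are three cases.
\begin{itemize}
\item Suppose $a$ rises to $a'$, with $r=0$ or $q=0$. The decrease is $(1-q)[\Phi(a)-\Phi(a')]$, which is nonnegative by Lemma \ref{lem:compare}(i).
\item Suppose $a$ rises to $a'$, with $r=b$ and $q>0$. Let $C=(a,b)$, $C'=(a',b)$ and $\epsilon=1-s(a)/s(a')$, which lies in $[0,1]$ because $s$ is increasing. The decrease is
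$$
\big(1-s(a')\big)\big[\Phi(a)-\Phi(a')\big]+s(a')\big[\epsilon\Phi(a)+(1-\epsilon)\Phi(C)-\Phi(C')\big].
$$
The two coins give $b$ the probabilities $q/s(a)$ and $q/s(a')$, so the condition in Lemma \ref{lem:compare}(ii) holds with equality. Both brackets are therefore nonnegative.
\item Suppose $r$ rises from 0 to $b$, with $q>0$. With $C=(a,b)$, the decrease is
$$
q\big[\Phi(0)-\Phi(C)\big]+\big(s(a)-q\big)\big[\Phi(a)-\Phi(C)\big].
$$
Both brackets are nonnegative by Lemma \ref{lem:compare}(ii), applied with $C'=C$ and $\epsilon=1$.
\end{itemize}
Thus, given $\xi_{-i}$, the expected decrease of $U$ is at least $f(0)$ times the expected decrease of $h$. Every entry has mean at most one, and on $[0,1]^N$ we have $0 \leq H(x)-(N-\sum_kx_k) \leq \delta$. The expected decrease of $h$ is therefore at least $\E Z_i^{t+1}-\E Z_i^t-\delta$.

The other coordinates are at time $t$ or $t+1$, so they are stochastically at least as large as $Z_{-i}^t$. Together with $H \leq G+\delta$, this shows that the average of $f(0)$ over $\xi_{-i}$ is at least $\P\{G(Z_{-i}^t,0) \leq \alpha N\}$. Hence the update lowers $\mathcal{U}$ by at least the $(t,i)$ term of the sum in the lemma, minus $\delta$. The sum is then at most $\alpha N+\delta+NT\delta$. Let $\delta\to0$.
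\end{proof}

\subsection{General weights}

\begin{theorem}
\label{thm:main}
Let $(V_i,W_i)\in\R\times[0,\infty)$, $i=1,\ldots,n$ be i.i.d., and let $V_{n+1}$ be independent of them. Assume that
\begin{equation}
\label{eq:cdf}
m(v):=\E\big[W_1\one\{V_1<v\}\big] \leq \P\{V_{n+1}<v\}
\quad\text{for all $v\in\R$}.
\end{equation}
Then for any $\alpha\in(0,1)$, the function $p$ in \eqref{eq:pvalue} satisfies
$$
\P\big\{p(V_{n+1})>\alpha\big\} \geq 1-\alpha.
$$
If equality holds in \eqref{eq:cdf} for all $v$, and $V_1$ has no atoms, then this probability is at most \eqref{eq:upper} for every $B \geq 1$.
\end{theorem}

\begin{proof}
We prove the lower bound first. Write $(V,W)=(V_1,W_1)$, and note that $\E W \leq 1$. Put
$$
\ell=\P\{W \leq 1\}>0,\qquad \gamma=\E(1-W)_+,\qquad \beta=\E(W-1)_+ \leq \gamma.
$$
Fix a grid $v_1<\cdots<v_T$. For $y\in(0,1)$, let $a^t(y)$ be the level $y$ quantile of $W\one\{V<v_t\}$ given $W \leq 1$, and let $a(y)$ be the level $y$ quantile of $W$ given $W \leq 1$. Then $a^1(y) \leq \cdots \leq a^T(y) \leq a(y) \leq 1$, and all of these are nondecreasing in $y$. Following quantiles, instead of the individual observations, is what keeps the small weights in one fixed order as $t$ increases.

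We now express the laws of $W\one\{V<v_t\}$ as mixtures of two-point laws, with the same mixing measure for all $t$. There are two kinds of labels.
\begin{itemize}
\item Labels $(y,b,v)$, with $b>1$, carry the measure
$$
\frac{b-a(y)}{\gamma}\;\ell\,\d y\;\P\{W\in\d b,\,V\in\d v\}.
$$
For these, set $q=(1-a(y))/(b-a(y))$. For $t \leq T$, set $a^t=a^t(y)$ and $r^t=b\,\one\{v<v_t\}$. At the final time, set $a^{T+1}=a(y)$ and $r^{T+1}=b$.
\item Labels $y$ carry the measure $(1-\beta/\gamma)\,\ell\,\d y$. For these, set $q=0$, $a^t=a^t(y)$ for $t \leq T$, and $a^{T+1}=1$. The values of $b$ and $r^t$ are immaterial.
\end{itemize}
If $\gamma=0$, there are no labels of the first kind, and we read $\beta/\gamma$ as zero.

For labels of the first kind, $(b-a(y))q=1-a(y)$ and $(b-a(y))(1-q)=b-1$. Also, $\int_0^1(1-a(y))\,\ell\,\d y=\gamma$. So the label measure weighted by $q$ has as its $(b,v)$ marginal the law of $(W,V)$ restricted to $W>1$. Weighted by $1-q$, and with both kinds included, its $y$ marginal is $\ell\,\d y$. It follows that the label measure is a probability measure, and that the mixture at each time $t \leq T$ is the law of $W\one\{V<v_t\}$. At time $T+1$, every label gives a law with mean one.

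Draw $N$ labels independently. After sorting them by $y$, the hypotheses of Lemma \ref{lem:twopoint} hold, and its conclusion does not depend on how the labels are numbered. In the original numbering, the two factors of each summand depend on disjoint sets of labels. Let $\rho(v)=\P\{p(v) \leq \alpha\}$, a nondecreasing function. Taking expectations and using \eqref{eq:pG}, we obtain
$$
\sum_{t=1}^T\big(m(v_{t+1})-m(v_t)\big)\,\rho(v_t) \leq \alpha,
$$
where $m(v_{T+1})$ stands for 1. With $\rho(v_0)$ standing for 0, summation by parts and \eqref{eq:cdf} give
$$
\alpha \geq \sum_{t=1}^T\big(\rho(v_t)-\rho(v_{t-1})\big)\big(1-m(v_t)\big)
\geq \sum_{t=1}^T\big(\rho(v_t)-\rho(v_{t-1})\big)\,\P\{V_{n+1} \geq v_t\}.
$$
The last sum is the expectation of $\rho$ at the largest grid point not exceeding $V_{n+1}$, taken as zero if there is none. Let the grids increase to a countable dense set that contains all discontinuities of $\rho$. By monotone convergence, $\E\rho(V_{n+1}) \leq \alpha$, which proves the lower bound.

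For the upper bound, we may assume $1 \leq B \leq \alpha N$, as otherwise \eqref{eq:upper} exceeds one. We first show that, for $x\in[0,B]^N$,
\begin{equation}
\label{eq:sum}
G(x)>\alpha N \quad\Longrightarrow\quad \sum_{i=1}^Nx_i \leq (1-\alpha)N+\frac{B}{3\alpha}.
\end{equation}
Suppose that $G(x)>\alpha N$ and that $s=\sum_ix_i-(1-\alpha)N$ is positive. The variable $L=\sum_iE_i(1-x_i)$ has $\E L=\alpha N-s$ and $\E L_+>\alpha N$, so $\E(-L)_+>s$. Therefore
$$
4\alpha Ns \leq 4\,\E L_+\,\E(-L)_+=(\E|L|)^2-(\E L)^2
\leq \sum_i(1-x_i)^2 \leq N+(B-1)\sum_ix_i \leq B(N+s).
$$
Since $B \leq \alpha N$, this gives $s \leq B/(3\alpha)$, proving \eqref{eq:sum}.

Under equality in \eqref{eq:cdf}, the law of $V_{n+1}$ is $\E[W\one\{V\in\cdot\,\}]$. Take $N$ independent copies of $(V,W)$, and let $W_{(1)},\ldots,W_{(N)}$ be their weights in increasing order of score. By a change of measure and symmetry,
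$$
\P\{p(V_{n+1})>\alpha\}
=\frac1N\,\E\sum_{k=1}^NW_{(k)}\one\big\{G(W_{(1)},\ldots,W_{(k-1)},0,\ldots,0)>\alpha N\big\},
$$
where each argument of $G$ has length $N$. The indicators equal one for $k$ up to some $\tau \geq 1$, and zero afterwards. Truncating weights at $B$ can only increase $G$, so \eqref{eq:sum} applies to the truncations of $W_{(1)},\ldots,W_{(\tau-1)}$, padded with zeros. Hence
$$
\sum_{k=1}^\tau W_{(k)} \leq (1-\alpha)N+\frac{B}{3\alpha}+B+\sum_{k=1}^N(W_{(k)}-B)_+.
$$
Taking expectations and dividing by $N$ completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\label{sec:cor_proof}

Taking $g(x,y)=\one\{\score(x,y)<v\}$ in \eqref{eq:weights} gives \eqref{eq:cdf}, with equality if the weights are exact. By construction, $Y_{n+1}\in\widehat{C}_n(X_{n+1})$ if and only if $p(V_{n+1})>\alpha$. Both claims now follow from Theorem \ref{thm:main}.

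\section{Discussion}
\label{sec:discuss}

We have shown that correctly scaled training weights are enough for distribution-free prediction under a shift. The band \eqref{eq:pvalue} is valid with no further conditions, its worst-case coverage is exactly $1-\alpha$, and by Lemma \ref{lem:scale} some knowledge of the scale is indispensable. It is built on an unnormalized sum of weights, which can be more variable than the self-normalized ratio in \eqref{eq:wcp}. When test weights are available and moderate, \eqref{eq:wcp} may therefore be preferable. We close with three settings covered by the new result, and an open question.

\paragraph{Hidden covariates and noisy weights.}
Suppose that the distribution of a covariate $Z$ shifts by a known likelihood ratio $w$, while the law of $(X,Y)$ given $Z$ stays the same. Then the weights $W_i=w(Z_i)$ are exact, and $Z$ need not be observed at test time. More generally, \eqref{eq:weights} depends on $W_i$ only through $\E[W_i \,|\, X_i,Y_i]$. A likelihood ratio that involves an intractable integral can thus be replaced by a nonnegative unbiased Monte Carlo estimate, drawn independently for each training point. Lowering the weights, by clipping for example, also preserves validity.

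\paragraph{Incomplete overlap.}
Suppose that a fraction $\eta$ of the test distribution is singular with respect to the training distribution. The density of the absolutely continuous part satisfies \eqref{eq:weights}, and has mean $1-\eta$. If $\eta<\alpha$, choose $B \geq 1$ with $\E\min\{W_1,B\}>1-\alpha$. Once $\alpha N \geq B$, \eqref{eq:sum} shows that $\widehat{q}=\infty$ implies
$$
\sum_{i=1}^n\min\{W_i,B\} \leq (1-\alpha)N+\frac{B}{3\alpha}.
$$
By Hoeffding's inequality, the probability of this event decays exponentially in $n$. Outside of it, the threshold is finite at all test points simultaneously, including those where the likelihood ratio is infinite. The method does not need to know $\eta$.

\paragraph{Estimated weights.}
Suppose that the weights were estimated on separate data, and that \eqref{eq:cdf} holds only with an extra $\eta \geq 0$ on the right-hand side. For an estimate $\widehat{w}$ of a covariate likelihood ratio $w$, we may take $\eta=\E(\widehat{w}(X_1)-w(X_1))_+$. Then the coverage is at least $1-\alpha-\eta$, so that only overestimation is penalized. To see this, map the scores increasingly into $(0,1)$. Let $V'$ equal $V_{n+1}$ with probability $1/(1+\eta)$, and 0 otherwise. The weights $W_i/(1+\eta)$ satisfy \eqref{eq:cdf} for $V'$, and their p-value is at most $(p+\eta)/(1+\eta)$. Theorem \ref{thm:main} then gives
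$$
\frac{\P\{p(V_{n+1}) \leq \alpha\}}{1+\eta} \leq \frac{\alpha+\eta}{1+\eta}.
$$

\paragraph{Beyond sample splitting?}
The theorem of \citet{tibshirani2019} allows the score function to depend symmetrically on all $n+1$ points, because its proof conditions on their unordered values. Our argument averages over those values, which is how the constraint $\E W_1 \leq 1$ enters, and it requires the pairs $(V_i,W_i)$ to be independent. We have not shown that \eqref{eq:pvalue} remains valid with refitted scores. Whether full conformal prediction has a comparably sharp version that needs no test weight is left open.

\end{document}
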